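# A short proof of the optimal value range theorem for interval generalized linear fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hladík showed that the best and worst optimal values of a generalized linear fractional program with independent interval data, non-negative variables and non-negative denominators can be computed from at most four real programs. We derive this from a single comparison of linear systems, in place of the four cases of the original proof. The argument also corrects one boundary case, in which the worst value is zero and the fourth program is infeasible. The same comparison shows that data variations strictly smaller than Hladík's two tolerances keep the optimal value within prescribed bounds, provided the denominators stay non-negative.

## 1 Introduction

When the coefficients of an optimization problem are known only up to intervals, a basic question is how small and how large its optimal value can be.

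For linear programming, the question is treated in the book [3]. A duality-based framework for nonlinear programs is given in [6], and programs with a single ratio are studied in [7]. Generalized linear fractional programs, which minimize the largest of several ratios, are the subject of Hladík [5]. His Theorem 1 computes both bounds from up to four real programs. Its proof, the only one known to us, has four cases, according to the bound sought and its sign. In each case the problem is replaced by a sign-restricted one, and a separate inclusion of feasible sets is proved.

In Section 2 we fix the objective level instead, and ask whether some instance, or every instance, reaches it. One comparison answers both questions at all levels. The resulting sets of levels are two rays whose endpoints are the desired bounds, and the four programs describe the parts of these rays on either side of zero. Section 3 applies the comparison to the inverse problem of [5].

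The ingredients are classical. Fixing the level is the parametric approach of Dinkelbach [2], extended to several ratios in [1] and used for uncertain data in [4]. Comparison with endpoint data for non-negative variables is standard for interval inequalities [3, Chapter 2], and it also underlies each case in [5]. Our contribution is the arrangement that makes the separate cases unnecessary, together with the correction it reveals. No cited result is needed in the proofs.

Statement numbers and corrections refer to the preprint of [5]; we have not compared it with the journal text.

## 2 Range of optimal values

An *instance* is a quadruple $p=(A,B,C,c)$ with
$$\underline A\le A\le\overline A,\qquad \underline B\le B\le\overline B,\qquad \underline C\le C\le\overline C,\qquad \underline c\le c\le\overline c .$$
Here $A,B\in\mathbb R^{m\times n}$, $C\in\mathbb R^{l\times n}$, $c\in\mathbb R^l$, the bounds are given, and inequalities are entrywise. Let $\Lambda(p)$ be the set of levels $\lambda\in\mathbb R$ for which the system
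$$(A-\lambda B)x\le 0,\qquad Cx-c\le 0,\qquad x\ge 0 \tag{1}$$
is solvable. The optimal value of $p$ is $f(p):=\inf\Lambda(p)$, where $\inf\emptyset=\infty$. We seek
$$\underline f:=\inf_p f(p),\qquad \overline f:=\sup_p f(p),$$
and both may be infinite. The only assumption is that of [5]:

**(A1)** In every instance, $Cx\le c$ and $x\ge0$ imply $Bx\ge0$.

(The statement of (A1) in [5] has the misprint $Cx\ge c$; the surrounding text uses $Cx\le c$.)

The levels reached by some instance and by every instance form the sets
$$U:=\bigcup_p\Lambda(p),\qquad V:=\bigcap_p\Lambda(p).$$

**Lemma 1.** *Fix $\lambda\in\mathbb R$. Over all instances, the triple $(A-\lambda B,\,C,\,-c)$ attains an entrywise least and an entrywise greatest value. We have $\lambda\in U$ if and only if (1) is solvable for the least triple, and $\lambda\in V$ if and only if (1) is solvable for the greatest.*

*Proof.* The least triple is attained at $\underline A,\underline C,\overline c$, with $\underline B$ for $\lambda\le0$ and $\overline B$ for $\lambda\ge0$. The opposite endpoints give the greatest. Since $x\ge0$, decreasing the triple preserves every solution of (1). So solvability passes from the greatest triple to every instance, and from any instance to the least triple. The converses hold because both extreme triples come from instances. □

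The four programs of [5] are
$$
\begin{aligned}
f_1&:=\inf\ \lambda\ \text{ subject to }\ \underline Ax\le\lambda\underline Bx,\ \ \lambda\le0,\ \ \underline Cx\le\overline c,\ \ x\ge0,\\
f_2&:=\inf\ \lambda\ \text{ subject to }\ \underline Ax\le\lambda\overline Bx,\ \ \lambda\ge0,\ \ \underline Cx\le\overline c,\ \ x\ge0,\\
f_3&:=\inf\ \lambda\ \text{ subject to }\ \overline Ax\le\lambda\underline Bx,\ \ \lambda\ge0,\ \ \overline Cx\le\underline c,\ \ x\ge0,\\
f_4&:=\inf\ \lambda\ \text{ subject to }\ \overline Ax\le\lambda\overline Bx,\ \ \lambda\le0,\ \ \overline Cx\le\underline c,\ \ x\ge0.
\end{aligned}
$$

**Theorem 1.** *Assume (A1).*

1. *(Lower bound) If $f_1<0$, then $\underline f=f_1$. Otherwise $\underline f=f_2$.*
2. *(Upper bound) If $f_3>0$, then $\overline f=f_3$. Otherwise $\overline f=\min(f_4,0)$, which equals $f_4$ whenever the fourth program is feasible.*

*Proof.* Call $S\subseteq\mathbb R$ a *ray with endpoint* $s\in[-\infty,\infty]$ if it contains every real number above $s$ and none below $s$. By (A1), increasing $\lambda$ preserves every solution of (1), so $\Lambda(p)$ is a ray with endpoint $f(p)$. Hence the union $U$ is a ray with endpoint $\inf_p f(p)=\underline f$, and the intersection $V$ is a ray with endpoint $\sup_p f(p)=\overline f$.

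By Lemma 1, the feasible values of $\lambda$ in the four programs form, in order, the sets
$$U\cap(-\infty,0],\qquad U\cap[0,\infty),\qquad V\cap[0,\infty),\qquad V\cap(-\infty,0].$$
Taking infima gives
$$
\begin{aligned}
\min(f_1,0)&=\min(\underline f,0), &\qquad f_2&=\max(\underline f,0),\\
\min(f_4,0)&=\min(\overline f,0), &\qquad f_3&=\max(\overline f,0).
\end{aligned}
$$
The first row yields assertion 1, and the second yields assertion 2. □

Since each ray is the union of its two parts, the proof also gives formulas without sign tests:
$$\underline f=\min(f_1,f_2),\qquad \overline f=\min(f_3,f_4).$$

Theorem 1 of [5] has $f_4$ in place of $\min(f_4,0)$. The two statements agree unless $f_3=0$ and the fourth program is infeasible. In that case the original formula returns $\infty$, while the true value is $0$. Thus we have proved the original statement in every case in which it is true. The exception does occur.

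**Example 1.** Let the only instance be
$$\inf\ \lambda\ \text{ subject to }\ x_1\le\lambda x_2,\ \ x_1\ge1,\ \ x_2\ge1 .$$
Assumption (A1) holds, and $V=(0,\infty)$. Therefore $\overline f=f_3=0$, but $f_4=\infty$.

## 3 Tolerances of the data

For the inverse problem, we are given nominal data $(A^0,B^0,C^0,c^0)$, non-negative rates $(A^\Delta,B^\Delta,C^\Delta,c^\Delta)$ of the same sizes, and real bounds $\alpha\le\beta$. For $\delta\ge0$, let $\mathcal F_\delta$ be the interval family with $|A-A^0|\le\delta A^\Delta$, and likewise for $B$, $C$ and $c$. We call $\delta$ *admissible* if $\alpha\le f(p)\le\beta$ for all $p\in\mathcal F_\delta$.

Written with absolute values, the tolerances of [5, Theorem 2] are
$$
\begin{aligned}
\delta_1:=\inf\ \delta\ \text{ subject to }\ &(A^0-\alpha B^0)x\le\delta(A^\Delta+|\alpha|B^\Delta)x,\\
&C^0x-c^0\le\delta(C^\Delta x+c^\Delta),\ \ x\ge0,
\end{aligned}\tag{2}
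$$
$$
\begin{aligned}
\delta_2:=\sup\ \delta\ \text{ subject to }\ &(\beta B^0-A^0)x\ge\delta(A^\Delta+|\beta|B^\Delta)x,\\
&c^0-C^0x\ge\delta(C^\Delta x+c^\Delta),\ \ x\ge0,
\end{aligned}\tag{3}
$$
where $\sup\emptyset=-\infty$.

**Theorem 2.** *If $0\le\delta<\min(\delta_1,\delta_2)$ and $\mathcal F_\delta$ satisfies (A1), then $\delta$ is admissible.*

*Proof.* Let $U,V,\underline f,\overline f$ refer to $\mathcal F_\delta$. Its extreme triples at level $\lambda$ are
$$(A^0-\lambda B^0,\ C^0,\ -c^0)\ \pm\ \delta\,(A^\Delta+|\lambda|B^\Delta,\ C^\Delta,\ c^\Delta).$$
By Lemma 1, the constraints of (2) are solvable at $\delta$ exactly when $\alpha\in U$, and those of (3) exactly when $\beta\in V$.

Since $\delta<\delta_1$, we have $\alpha\notin U$. Since $\delta<\delta_2$, the constraints of (3) are solvable at some value larger than $\delta$. They are then solvable at $\delta$, because the vectors multiplying $\delta$ are non-negative. Hence $\beta\in V$. As $U$ and $V$ are rays with endpoints $\underline f$ and $\overline f$, we obtain $\alpha\le\underline f$ and $\overline f\le\beta$. □

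Theorem 2 of [5] asserts admissibility of the computed tolerances themselves, assuming positive denominators and solvable linear constraints (conditions (A2) and (A3) there). We do not claim this, because under those conditions the strict inequality cannot be dropped.

**Example 2.** Take $\alpha=0$, $\beta=2$ and the family
$$\inf\ \lambda\ \text{ subject to }\ x_1-x_2\le\lambda x_1,\ \ x_1\ge1,\ \ tx_2\le0,\ \ x\ge0,$$
in which only $t\in[1-\delta,1+\delta]$ varies. In every instance the denominator $x_1$ is at least $1$, and $x=(1,0)^T$ satisfies the linear constraints.

The constraints of (2) read $1\le x_1\le x_2\le\delta x_2$, so $\delta_1=1$. The point $(1,0)^T$ satisfies those of (3) for every $\delta$, so $\delta_2=\infty$. For $\delta<1$, every instance forces $x_2=0$ and has optimal value $1$. However, $\mathcal F_1$ contains the instance $t=0$, whose optimal value is $-\infty$. Thus $\min(\delta_1,\delta_2)=1$ is not admissible.
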